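# A One-Link Proof of Local Asymptotic Stability for Distributed Population Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract**—Barreiro-Gomez, Obando, and Quijano proved that, on a connected graph, an interior Nash equilibrium of a full potential game with strictly concave potential is locally asymptotically stable under the distributed replicator and Smith dynamics. We give a more elementary proof under exactly the same hypotheses. It follows the flow through a single link, and it uses no Laplacian, no description of the rest points, and no Lyapunov or LaSalle theorem. It also shows that, near the equilibrium, the potential approaches its maximum at an explicit rate $O(1/t)$. Their companion theorem, on the distributed projection dynamics in stable games, is false as stated. Under its hypotheses we prove Lyapunov stability, and we prove asymptotic stability if the game is strictly stable.

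## I. INTRODUCTION

Population dynamics model large groups of agents who revise their strategies in search of higher payoffs [2]. In the distributed dynamics of [1], which build on the local replicator equation of [3], the strategies are the nodes of a graph and agents move only along its links. The main convergence result is [1, Theorem 3]. It states that, if the graph is connected and the game has a strictly concave potential, then an interior Nash equilibrium is asymptotically stable under the distributed replicator and Smith dynamics.

The proof in [1] writes the derivative of the potential as the quadratic form of a state-dependent Laplacian, one for each dynamic. It then finds the null space of that matrix and applies Lyapunov's theorem. For quadratic potentials, the authors of [4] study the replicator case through the second eigenvalue of the same matrix. In well-mixed populations, the standard argument is Sandholm's [5], [2]; see also [6]. There, one shows that the derivative of the potential is nonnegative, determines where it vanishes, and concludes with a limit-set argument. Potential games with both capacity and migration constraints are treated in [7].

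The contribution of this paper is a proof that needs neither the zero set of the derivative nor a limit-set argument. If the potential is $g$ below its maximum and there are $n$ strategies, then some link carries a fitness difference of at least $g/n$. Near the equilibrium, that link alone gives $\dot g\le -cg^2$ for a constant $c>0$, and this inequality is integrated directly.

The ingredients are classical. The use of the potential, and the term-by-term sign of its derivative, come from [5], [2], [1]. Bounding an optimality gap by a linearization goes back to Frank and Wolfe [8]. Deriving a $1/t$ rate from a quadratic decrease is standard for gradient methods [9], and sublinear rates for discrete-time methods on networks appear in [10]. Summing differences along a path is a familiar device in graph theory [11, Ch. 1]. We claim only their combination into a proof of this theorem.

Sections II and III fix the notation and the dynamics. Section IV-A contains the whole proof of the main theorem. Sections IV-B and IV-C are supplements on boundary equilibria and on the projection dynamics. Section V gives two examples that mark the limits of the results. Section VI compares the proofs, and Section VII concludes.

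## II. PRELIMINARIES

### A. Graphs

Let $\mathcal G=(\mathcal V,\mathcal E)$ be an undirected graph on the strategies $\mathcal V=\{1,\dots,n\}$, with $n\ge2$. Each link appears in $\mathcal E$ in both orders, $(i,j)$ and $(j,i)$. We write $\mathcal N_i$ for the set of neighbors of $i$, $e_i$ for the $i$th coordinate vector, $\|\cdot\|$ for the Euclidean norm, and $[s]_+=\max(s,0)$.

### B. Population Games

The state space is $\Delta=\{x\in\mathbb R^n_+:\sum_i x_i=1\}$, and $\operatorname{int}\Delta$ consists of the states with all entries positive. A population game is a continuous map $F=(f_1,\dots,f_n)^\top:\Delta\to\mathbb R^n$. We abbreviate the fitness $f_i(x)$ to $f_i$.

A state $x^*$ is a Nash equilibrium, written $x^*\in NE(F)$, if every strategy used at $x^*$ has maximal fitness there. Hence

$$F(x^*)^\top(x^*-x)\ge0\quad\text{for all }x\in\Delta. \tag{1}$$

**Definition 1.** $F$ is a *full potential game* if $F=\nabla V$ for a continuously differentiable function $V:\mathbb R^n_+\to\mathbb R$.

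**Definition 2.** $F$ is a *stable game* if $(x-y)^\top(F(x)-F(y))\le0$ for all $x,y\in\Delta$. It is *strictly stable* if the inequality is strict for $x\ne y$.

## III. DYNAMICS ON GRAPHS

Given switch rates $\rho_{ij}\ge 0$, the distributed mean dynamics of [1] are $\dot x_i=\sum_{j\in\mathcal N_i}(x_j\rho_{ji}-x_i\rho_{ij})$. In vector form,

$$\dot x=\sum_{(i,j)\in\mathcal E}x_i\rho_{ij}\,(e_j-e_i). \tag{2}$$

The *distributed replicator dynamics* (DRD) have $\rho_{ij}=x_j[f_j-f_i]_+$. The *distributed Smith dynamics* (DSD) have $\rho_{ij}=[f_j-f_i]_+$. The *distributed projection dynamics* (DPD) are

$$\dot x_i=\sum_{j\in\mathcal N_i}(f_i-f_j). \tag{3}$$

These vector fields are continuous on $\Delta$, and their entries add up to zero. We therefore regard them as differential equations in the hyperplane $\sum_i x_i=1$, with domain $\Delta$. By Peano's existence and continuation theorems [12, Ch. II], a solution starts from every point of $\operatorname{int}\Delta$, and a maximal solution confined to a compact subset of $\operatorname{int}\Delta$ exists for all $t\ge0$. We assume neither invariance of $\Delta$ nor uniqueness of solutions.

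We call $x^*$ *(Lyapunov) stable* if, for each $\varepsilon>0$, all maximal solutions starting close enough to $x^*$ exist for all $t\ge0$ and remain within $\varepsilon$ of $x^*$. It is *asymptotically stable* if, in addition, all those starting close enough converge to $x^*$.

## IV. STABILITY ANALYSIS

The two assumptions of [1] are the following.

**Assumption 1.** *$\mathcal G$ is connected.*

**Assumption 2.** *$x^*\in\operatorname{int}\Delta$.*

### A. Replicator and Smith Dynamics

The first assertion below is [1, Theorem 3]. The rate is a by-product of the proof.

**Theorem 1.** *Suppose that $F$ is a full potential game whose potential $V$ is strictly concave, that $x^*\in NE(F)$, and that Assumptions 1 and 2 hold. Then $x^*$ is asymptotically stable under DRD and DSD. Moreover, with $\delta=\frac12\min_i x_i^*$, every solution starting close enough to $x^*$ satisfies*

$$V(x^*)-V(x(t))\le\frac{n^2}{\delta^2\,t}\qquad\text{for all }t>0. \tag{4}$$

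*Proof.* Put $g(x)=V(x^*)-V(x)$. The function $V$ lies strictly below its tangent planes away from the point of contact. So, for $x\in\Delta\setminus\{x^*\}$,

$$0\le F(x^*)^\top(x^*-x)<g(x)<F(x)^\top(x^*-x)\le\max_i f_i-\min_i f_i. \tag{5}$$

The first inequality is (1). The last holds because $F(x)^\top x^*$ and $F(x)^\top x$ are averages of the $f_i$.

Join a least fit strategy to a fittest one by a path with fewer than $n$ links. By (5), one of its links $(k,l)$ has $f_l-f_k\ge g/n$. Under both dynamics, $\rho_{ij}(f_j-f_i)\ge x_j[f_j-f_i]_+^2\ge0$. Keeping only the term $(k,l)$, we obtain

$$-\dot g=\sum_{(i,j)\in\mathcal E}x_i\rho_{ij}(f_j-f_i)\ \ge\ x_kx_l\,\frac{g^2}{n^2}. \tag{6}$$

The sum is nonnegative at $x^*$ too, so $g$ never increases.

For $0<\varepsilon\le\delta$, let $\eta(\varepsilon)$ be the minimum of $g$ on the compact set $\{x\in\Delta:\|x-x^*\|\ge\varepsilon\}$. It is positive by (5). A solution starting in the neighborhood $\{g<\eta(\varepsilon)\}$ of $x^*$ stays there. It thus remains within $\varepsilon$ of $x^*$, has all $x_i\ge\delta$, and exists for all $t\ge0$. This proves stability.

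Along such a solution, (6) gives $\frac{d}{dt}(1/g)\ge\delta^2/n^2$ as long as $g>0$, and (4) follows. Hence $g(x(t))$ eventually stays below $\eta(\varepsilon')$ for every $\varepsilon'\in(0,\delta]$, and so $x(t)\to x^*$. $\square$

**Remark 1.** The proof does not use the symmetry of $\mathcal E$. With (2) as the definition of the dynamics, Theorem 1 holds on every strongly connected directed graph. $\diamond$

### B. Equilibria with Extinct Strategies

Remark 3 of [1] announces a relaxation of Assumption 2 and refers to [3] for the method. The one-link argument covers this case as well.

**Proposition 1.** *Suppose that $F$ is a full potential game with strictly concave potential and that $x^*\in NE(F)$. Let $S=\{i:x_i^*>0\}$. If $\mathcal G$ is connected and remains so after deleting any set of nodes outside $S$, then $x^*$ is asymptotically stable in $\Delta$ under DRD and DSD.*

*Proof.* Existence of solutions now comes from Nagumo's theorem [13, Ch. 4]. For the simplex, it says that if a continuous field on $\Delta$ has $\sum_i\dot x_i=0$, and $\dot x_i\ge0$ wherever $x_i=0$, then solutions in $\Delta$ start from every point and extend to all $t\ge0$. Both conditions are visible in (2).

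Put $\delta=\frac12\min_{j\in S}x_j^*$. The chain (5), the monotonicity of $g$, and stability follow as before. Let $0<\|x-x^*\|<\delta$, and let $b$ be a fittest strategy in $S$ at $x$. Then

$$g<F(x)^\top(x^*-x)\le\sum_i x_i(f_b-f_i),$$

so $x_a(f_b-f_a)\ge g/n$ for some $a$. Join $a$ to $b$ by a path in the connected subgraph on $S\cup\{a\}$. Every node of this path has mass at least $\delta x_a$, and one of its links has $f_l-f_k\ge(f_b-f_a)/n$. Keeping that link in the sum in (6) gives

$$-\dot g\ge\big(\delta x_a(f_b-f_a)/n\big)^2\ge\delta^2g^2/n^4 .$$

Thus $g(x(t))\le n^4/(\delta^2t)$ for solutions starting near $x^*$, and convergence follows as in Theorem 1. $\square$

### C. Projection Dynamics

Theorem 4 of [1] asserts asymptotic stability under DPD for every continuously differentiable stable game satisfying Assumptions 1 and 2. Section V-B shows that this is false, so we prove a corrected statement. The proof transfers to link variables the distance argument known for the classic projection dynamic [14].

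**Theorem 2.** *Suppose that $F$ is a stable game, that $x^*\in NE(F)$, and that Assumptions 1 and 2 hold. Then $x^*$ is Lyapunov stable under DPD. If $F$ is strictly stable, then $x^*$ is asymptotically stable.*

*Proof.* Let $B$ be the matrix with one column $e_j-e_i$ for each unordered link $\{i,j\}$. Then (3) reads $\dot x=BB^\top F(x)$. Summing along paths shows that the columns of $B$ span all vectors with zero sum.

Given a solution and a time $s$, define $y(t)$ for $t\ge s$ by $\dot y=B^\top F(x)$ and $y(s)=B^{+}(x(s)-x^*)$, where $B^+$ is the pseudoinverse. Then $By=x-x^*$. By Definition 2 and (1),

$$\tfrac12\tfrac{d}{dt}\|y\|^2=(x-x^*)^\top F(x)\le(x-x^*)^\top F(x^*)\le0. \tag{7}$$

Therefore

$$\|x(t)-x^*\|\le\|B\|\,\|B^+\|\,\|x(s)-x^*\|\qquad(t\ge s). \tag{8}$$

Solutions starting near $x^*$ are thus confined to a compact subset of $\operatorname{int}\Delta$, and $x^*$ is stable.

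If such a solution does not converge to $x^*$, then by (8) it stays a positive distance away from $x^*$. For strictly stable $F$, compactness then bounds the derivative in (7) above by a negative constant. This contradicts $\|y\|^2\ge0$. $\square$

## V. ILLUSTRATIVE EXAMPLES

### A. Convergence Need Not Be Global

Take the path $1-2-3$ and the potential

$$V(x)=-\tfrac12\Big[(x_1+3x_3-\tfrac43)^2+(x_3-\tfrac13)^2+(x_1+x_2+x_3-1)^2\Big].$$

The three linear parts are independent, so $V$ is strictly concave. Its gradient vanishes at $x^*=(\frac13,\frac13,\frac13)^\top$, and Theorem 1 applies. However, on $\Delta$,

$$f_1-f_2=\tfrac43-x_1-3x_3\ge2x_1-\tfrac53 .$$

Whenever $x_1>\frac56$, we have $\rho_{12}=0$ and hence $\dot x_1\ge0$ under both DRD and DSD. No solution starting in this region converges to $x^*$. The conclusion of Theorem 1 therefore cannot be strengthened to convergence from all of $\operatorname{int}\Delta$.

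### B. Rock–Paper–Scissors

The classic projection dynamic is known to cycle in this game [14], and DPD does the same. Take the complete graph on three nodes and

$$F(x)=Ax,\qquad A=\begin{pmatrix}0&-1&1\\1&0&-1\\-1&1&0\end{pmatrix}.$$

The game is smooth, and it is stable because $A^\top=-A$. The interior state $x^*=(\frac13,\frac13,\frac13)^\top$ is a Nash equilibrium because $Ax^*=0$. Since $\sum_i f_i=0$, equation (3) becomes $\dot x=3A(x-x^*)$, which conserves $\|x-x^*\|$. All hypotheses of [1, Theorem 4] hold, yet $x^*$ is not asymptotically stable.

## VI. DISCUSSION

The proof of Theorem 1 keeps the Lyapunov function of [1]. The simplification lies in how little has to be established about it, as Table I shows.

Table I
STEPS IN THE TWO PROOFS OF THEOREM 1.

| Task | Proof in [1] | Section IV-A |
|---|---|---|
| $x^*$ maximizes $V$ | Karush–Kuhn–Tucker conditions | Left half of (5) |
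| Solutions remain in $\Delta$ | Separate invariance theorem | Part of the stability step |
| $V$ does not decrease | Two state-dependent Laplacians and their semidefiniteness | One sum of nonnegative terms |
| Progress away from $x^*$ | Connectivity of a reweighted graph, its Laplacian null space, and uniqueness of the equal-fitness state | Right half of (5), applied along one path |
| Convergence | Lyapunov's theorem | Integration of $\frac{d}{dt}(1/g)\ge\delta^2/n^2$ |

One could also remove the Laplacians by adapting the well-mixed arguments of [2], [6] to a neighborhood of $x^*$. That route must still show that a vanishing derivative forces equal fitness, that equal fitness forces $x=x^*$, and that strict decrease forces convergence. It gives no rate. Inequality (6) replaces these three steps. Apart from the existence and continuation of solutions, Section IV-A relies only on the tangent-plane inequality and on the fact that a continuous function attains its minimum on a compact set.

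## VII. CONCLUSIONS

For a strictly concave potential on a connected graph, one link at each instant suffices to prove local asymptotic stability of an interior equilibrium under DRD and DSD. The same estimate gives an explicit rate for the potential. It also extends to boundary equilibria when deleting extinct strategies cannot disconnect the graph. For DPD on a connected graph, an interior equilibrium of a stable game is Lyapunov stable but need not attract, and strict stability of the game is sufficient for attraction.

## REFERENCES

[1] J. Barreiro-Gomez, G. Obando, and N. Quijano, "Distributed population dynamics: Optimization and control applications," *IEEE Transactions on Systems, Man, and Cybernetics: Systems*, vol. 47, no. 2, pp. 304–314, 2017. Statements and numbering follow the manuscript version.

[2] W. H. Sandholm, *Population Games and Evolutionary Dynamics*. MIT Press, 2010.

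[3] A. Pantoja and N. Quijano, "Distributed optimization using population dynamics with a local replicator equation," in *Proceedings of the 51st IEEE Conference on Decision and Control*, pp. 3790–3795, 2012.

[4] P. Bansode, A. Deshpande, and N. Singh, "A graph-theoretic analysis of distributed replicator dynamic," arXiv:1806.07369, 2018.

[5] W. H. Sandholm, "Potential games with continuous player sets," *Journal of Economic Theory*, vol. 97, no. 1, pp. 81–108, 2001.

[6] L. Zino, G. Como, and F. Fagnani, "On imitation dynamics in potential population games," arXiv:1709.04748, 2017.

[7] J. Martinez-Piazuelo, N. Quijano, and C. Ocampo-Martinez, "Nash equilibrium seeking in full-potential population games under capacity and migration constraints," *Automatica*, vol. 141, 2022.

[8] M. Frank and P. Wolfe, "An algorithm for quadratic programming," *Naval Research Logistics Quarterly*, vol. 3, pp. 95–110, 1956.

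[9] Y. Nesterov, *Introductory Lectures on Convex Optimization*. Kluwer, 2004.

[10] I. Necoara, Y. Nesterov, and F. Glineur, "Random block coordinate descent methods for linearly constrained optimization over networks," *Journal of Optimization Theory and Applications*, vol. 173, no. 1, pp. 227–254, 2017.

[11] F. R. K. Chung, *Spectral Graph Theory*. American Mathematical Society, 1997.

[12] P. Hartman, *Ordinary Differential Equations*, 2nd ed. SIAM, 2002.

[13] J.-P. Aubin and A. Cellina, *Differential Inclusions*. Springer, 1984.

[14] W. H. Sandholm, E. Dokumacı, and R. Lahkar, "The projection dynamic and the replicator dynamic," *Games and Economic Behavior*, vol. 64, no. 2, pp. 666–683, 2008.
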